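# What Survives Truncation? A Retention Law for Rank-Based LLM Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncating the singular value decomposition (SVD) of one weight matrix can raise a language model's benchmark score. Recent work traces the gain to the suppression of a format token, but does not explain why truncation should treat format and answers differently. We prove a law for what truncation does to a finetuning update. For an arbitrary spectrum and an update in generic orientation, pruning at most thresholds acts on the update as multiplication by one explicit matrix, $M=\rho I+W^\top DW$, where $\rho$ is the preserved-rank ratio. No spectral gap is needed. The law gives separate criteria for a gain caused by evaluation bias and for a real gain in answer selection, and it shows that both can occur. We then analyze cross-entropy finetuning from an arbitrary pretrained matrix of bounded scale. Truncation multiplies the format logit by $\rho$ and the answer logit by a strictly larger factor. Closed-form accuracy therefore rises from 0% to 100% while probability-based accuracy stays fixed. Activation-aware truncation can have the opposite effect on the same model.

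## 1 Introduction

Rank-based pruning replaces a weight matrix by its leading singular components. Sharma et al. (2024) found that this can improve question answering, and that the discarded components often produce generic words such as "the".

Anonymous (2026) argues that the improvement is an evaluation bias. In that study, a model is finetuned on clean answers and then on answers preceded by a format token. The second update has low rank, and about a fraction $1-\rho$ of its energy lies in the pruned singular subspace. Pruning lowers the format logit relative to the answer logit. This helps when the first generated token is scored, and does little when candidates are ranked.

The accompanying theory does not account for this selectivity. Theorem 1 of that paper writes the feed-forward matrix as a low-rank format term plus a vanishing remainder. The format then occupies the *largest* singular directions, so truncation to any higher rank preserves it. The energy measurement does not explain the selectivity either, since a generically oriented update that stores an answer has the same profile.

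We first ask what truncation does to an update of any kind. Besides projecting the update, truncation responds to it: the retained subspace rotates toward the update and restores part of it. We compute this response without assuming anything about the singular values. We then ask why training produces matrices that restore answers more than format. In a model of the two-stage experiment, the clean stage erases the matrix's response to the prompt template. A format later attached to the template is consequently not restored.

This paper makes three contributions.

1. We prove a gap-free retention law for SVD truncation (Theorem 1). The singular values, right singular vectors, activations and readout vectors are arbitrary, and the update need not have low rank.

2. We derive criteria for biased gains and for real gains, both computable from a checkpoint (§3.2).

3. We prove the evaluation bias end to end under cross-entropy training, including the $1-\rho$ law, and show that activation-aware pruning reverses it (Theorem 2).

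## 2 Preliminaries

### 2.1 Pruning

**Rank-based pruning.** Let $W\in\mathbb R^{d\times m}$ have singular values $\sigma_1\ge\dots\ge\sigma_d$, padded with zeros if necessary. For a threshold $s>0$, let $T_s(W)$ keep the components with $\sigma_a>s$. If there are $k$ of them, the preserved-rank ratio is $\rho=k/d$. We write $\|\cdot\|$ for the Euclidean and operator norms.

Let $D$ be the $d\times d$ matrix that is diagonal in the left singular basis of $W$, with entries

$$D_a=\frac1d\sum_{b:\ \text{exactly one of }\sigma_a,\sigma_b\text{ exceeds }s}\frac1{|\sigma_a^2-\sigma_b^2|}.$$

The *retention matrix* is

$$M_s(W)=\rho I+W^\top DW.$$

It is unchanged when $W$ is multiplied on the left by an orthogonal matrix.

**Activation-aware pruning.** This method chooses the rank-$k$ matrix $\widehat W$ that minimizes $\mathbb E\|(W-\widehat W)x\|^2$ over the input distribution (Wang et al., 2025). The solution is $PW$, where $P$ projects onto the top $k$ eigenvectors of $W\,\mathbb E[xx^\top]W^\top$.

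### 2.2 Evaluation Protocols

On an activation $x$, the matrix contributes $u^\top Wx$ to the logit of a token with unembedding $u$. Following Anonymous (2026), *probability-based* evaluation asks whether the correct answer has the largest logit among candidate answers. *Closed-form generation* asks whether it has the largest logit in the whole vocabulary, which includes the format token.

## 3 Mechanistic Analysis of Truncation

### 3.1 Theoretical Analysis: Pruning Acts Through One Matrix

**Setting.** Fix matrices $\bar W,\Delta\in\mathbb R^{d\times m}$ with $d\ge2$, unit vectors $u,x$, and a scale $s_0>0$. The pretrained matrix is $W_0=O\bar W$, where $O$ is a uniformly random orthogonal matrix. The finetuned matrix is $W=W_0+\Delta$. We call this *generic orientation*. It formalizes the spectral delocalization measured by Anonymous (2026), and it places no restriction on the loss or optimizer behind $\Delta$.

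Truncation is discontinuous, so we allow a small set of exceptional thresholds. Let $s$ be uniform on $[s_0,2s_0]$ and independent of $O$.

**Theorem 1 (Retention Law).** *For each $\delta\in(0,1)$ there are a constant $C_\delta$ and a function $\omega_\delta$, depending only on $\delta$, with $\omega_\delta(\varepsilon)\to0$ as $\varepsilon\to0$, such that each statement below holds with probability at least $1-\delta$.*

(i) ***Prediction from the pretrained matrix.*** *If $\|\Delta\|\le\varepsilon s_0$, then*

$$\Big|u^\top\big(T_s(W)-T_s(W_0)\big)x-u^\top\Delta\,M_s(W_0)\,x\Big|\le\omega_\delta(\varepsilon)\Big(\|\Delta^\top u\|+\frac{s_0}{\sqrt d}\Big)+C_\delta\sqrt{\frac{\log d}{d}}\,\|\Delta\|_F .$$

(ii) ***Prediction from the finetuned matrix.*** *If only $\|\Delta\|_F\le\varepsilon\sqrt d\,s_0$, then*

$$\Big|u^\top T_s(W)x-u^\top\Delta\,M_s(W)\,x\Big|\le\omega_\delta(\varepsilon)\|\Delta^\top u\|+C_\delta\frac{\|W_0x\|+\sqrt{\log d}\,\|\Delta\|_F}{\sqrt d}.$$

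Before pruning, the update contributes $u^\top\Delta x$ to the logit. After pruning, it contributes $u^\top\Delta Mx$. The term $\|W_0x\|/\sqrt d$ is the size of the logit noise already present in the unpruned model.

Gaps inside the bulk of a spectrum are typically of order $s_0/d$. Part (i) allows updates of order $d$ times larger than such a gap. Part (ii) also covers low-rank updates that dominate the spectrum.

### 3.2 Interpreting the Retention Law

Let $M=M_s(W_0)$, assume $0<\rho<1$, and put $Q(x)=(W_0x)^\top D(W_0x)$.

**Q1. Retention is never below $\rho$.** Suppose that an association is written and read along the same unit key, so that $u^\top\Delta=\beta x^\top$. Up to the error in Theorem 1, pruning multiplies its logit by

$$r(x)=x^\top Mx=\rho+Q(x)\ \ge\ \rho+\min(\rho,1-\rho)\frac{\|W_0x\|^2}{\|W_0\|^2}.$$

The term $\rho$ is what a fixed projector would retain, and it is the quantity that an energy measurement sees. The term $Q(x)$ comes from the rotation of the projector. It vanishes exactly when $W_0x=0$. Losing a fraction $1-\rho$ is thus the worst case, and it occurs on keys to which the matrix does not respond.

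**Q2. Format is suppressed exactly when the matrix decorrelates prompts.** Consider prompts $x_1,\dots,x_n$ with mean $\bar x\ne0$. Suppose that each answer is written along its own prompt and that the shared format is written along $\bar x$. Averaged over prompts, the retention factors are

$$r_{\rm format}=\rho+\frac{Q(\bar x)}{\|\bar x\|^2},\qquad r_{\rm answer}=\rho+\frac{\operatorname{avg}_iQ(x_i)}{\operatorname{avg}_i\|x_i\|^2}.$$

Provided that the outputs are not all zero, $r_{\rm format}<r_{\rm answer}$ if and only if

$$\frac{Q(\bar x)}{\operatorname{avg}_iQ(x_i)}<\frac{\|\bar x\|^2}{\operatorname{avg}_i\|x_i\|^2}.\tag{1}$$

The right side is the share of input energy that is common to all prompts. The left side is the same share for the outputs, measured in the metric $D$.

**Q3. Answer selection obeys a different criterion.** Ranking a weakly stored answer depends on the ratio of signal to noise. Let $\Phi$ be the standard normal distribution function.

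**Corollary 1 (Probability-Based Accuracy).** *Let $d\to\infty$. Two candidates with orthonormal unembeddings $u_1,u_2$ are ranked by this matrix alone, and $\Delta=\beta u_1x^\top$ with $0<\beta=O(s_0/\sqrt d)$. Fix $c>0$. Consider any threshold with $\|T_s(W_0)x\|\ge cs_0$, outside an exceptional subset of $[s_0,2s_0]$ of measure $o(s_0)$. Up to $o(1)$, the probabilities of selecting candidate 1 before and after pruning are*

$$\Phi\!\Big(\frac{\beta\sqrt{d/2}}{\|W_0x\|}\Big)\qquad\text{and}\qquad\Phi\!\Big(\frac{r(x)\,\beta\sqrt{d/2}}{\|T_s(W_0)x\|}\Big).$$

The second expression is larger exactly when

$$r(x)>\|T_s(W_0)x\|\,/\,\|W_0x\|.\tag{2}$$

Real gains are therefore possible. Let $W_0$ be square, with singular values equally spaced in $[1,1+\iota]$ for some $\iota\le1$. Let $x$ have equal weight on its right singular vectors. Then $r(x)\ge\min(\rho,1-\rho)/(3\iota)$. For small $\iota$ and suitable $\beta$, pruning moves accuracy from near chance to near one.

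No such gain is possible when $W_0$ has i.i.d. centered Gaussian entries. Comparing the unpruned logits is then the likelihood-ratio test for which candidate was stored, so no processing of $W$ improves on it.

## 4 Analysis of Alignment and Format Injection

### 4.1 Training Produces the Evaluation Bias

Criterion (1) holds when the matrix ignores the shared part of the prompts. We now show that clean finetuning brings this about.

**Setting.** There are $N\gg d$ prompts, and the answer to prompt $i$ is token $i$. Its activation is $x_i=(1,f_i)\in\mathbb R^{1+m}$. The first coordinate represents the template, and $f_i$ represents the subject. Subjects and unembeddings are random. The logits are $u_j^\top Wx_i$. We write $W=[b,V]$, so that $b$ is the response to the template.

Training starts from a pretrained matrix $W_0$, subject only to a norm bound, and follows the two stages of Anonymous (2026).

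- **Alignment** minimizes cross-entropy on the clean answers, with a quadratic penalty toward $W_0$. The penalty is set so that the answer receives probability about $1-q$, for a fixed $q\in(0,1)$.
- **Injection** adds a format token $\tau$ and runs gradient descent on targets that put probability $\alpha\in(0,1)$ on $\tau$.

Appendix A states the assumptions precisely.

**Theorem 2 (Evaluation Bias from Training).** *Assume (A1)–(A4). Fix $\rho\in(0,1)$ and prune to rank $k=\lceil\rho d\rceil$. The following hold with probability tending to one.*

(i) ***Learned weights.*** *Alignment leaves $\|b\|=o(\log N)$, although $\|b\|$ may start at order $\sqrt{N/d}\,\log N$. The injection update is within $o(1)$ of a rank-one matrix. The pruned left singular subspace contains a fraction $1-\rho+o(1)$ of its energy.*

(ii) ***Logits.*** *There is a number $\kappa\ge\rho+c\min(\rho,1-\rho)$, where $c>0$ depends only on the constant $C_0$ in the assumptions, with the following property. On all but $o(N)$ prompts, the logits divided by $\log N$ are within $o(1)$ of these values.*

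| Model | Format token | Correct answer | Every other answer |
|---|---|---|---|
| Unpruned | $1$ | $1$ | $0$ |
| Rank-based pruning | $\rho$ | $\kappa$ | $0$ |
| Activation-aware pruning | $1$ | $\kappa$ | $0$ |

*If $W_0=0$, then $\kappa$ is, up to $o(1)$, the fraction of $\|W\|_F^2$ kept by truncation, and it is bounded away from $1$.*

(iii) ***Protocols.*** *All three models have probability-based accuracy $1-o(1)$, for any choice of distractor answers. Closed-form accuracy of the unpruned model is $o(1)$ if $\alpha>(1-\alpha)(1-q)$, and $1-o(1)$ under the reverse strict inequality. After rank-based pruning it is $1-o(1)$. If $W_0=0$, after activation-aware pruning it is $o(1)$.*

At $\alpha=1/2$, the value used by Anonymous (2026), truncation raises closed-form accuracy from 0% to 100% without improving the ranking of answers. For small $\alpha$ and $W_0=0$, activation-aware pruning lowers it from 100% to 0%. The two methods leave the same answer logits to leading order, so their entire difference on the benchmark is due to format.

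### 4.2 Connection to Previous Interpretations

Sharma et al. (2024) interpret truncation as denoising. Chen et al. (2025) prove that the first gradient step places a generic token in the feed-forward layer. They also prove that truncation removes this token from a memory with two orthogonal inputs and noise level in $(0.2,0.4)$. In that example the unpruned model already prefers the correct answer. Anonymous (2026) supplies the format interpretation, the two-stage experiment and the empirical $1-\rho$ law. Criteria (1) and (2) describe when each interpretation applies.

The derivative of spectral truncation is known. Its divergence appears in risk estimation (Candès et al., 2013; Mukherjee et al., 2015), including in matrix form (Matsuda, 2024), and the formula for $M$ comes from the same calculus. Perturbation expansions require the update to be smaller than the gap at the cut (Vu et al., 2021). Theorem 1 shows that the formula predicts individual logits far beyond that range, for any spectrum. Its proof combines the second-order Stein identity (Stein, 1981; Bellec and Zhang, 2021) with a maximal inequality. Averaging over a spectral threshold is an old device (Connes, 1976). Work on outliers asks the complementary question of when an update leaves the bulk (Benaych-Georges and Nadakuditi, 2012; Xie and Alanwar, 2026).

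The outer-product memory used in proving Theorem 2 is classical; see Nichani et al. (2024). Palit et al. (2026) also use keys with a shared component, and observe that finetuning writes a rank-one shift along it. They remove the shift by editing the update directly.

## 5 Conclusions

Under generic orientation, truncation retains a share $\rho$ of an association, plus an amount determined by the matrix's response to its key. In our training model, alignment removes the response to the template. Format then keeps only the share $\rho$, while answers keep more. A large closed-form gain can follow from this difference alone. A real gain requires the separate condition (2).

## Limitations

Theorem 1 assumes generic orientation and holds for most thresholds. It describes logits directly for a matrix followed by a linear readout. For an up-projection, it describes only linear functionals of the preactivations. Theorem 2 uses Gaussian embeddings, one template, equally frequent answers and $d\ll N\le d^{11/10}$. We do not treat layer-wise pruning, recovery or free-form generation, and we have run no experiments.

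## A Theoretical Details and Proofs

**Standard Tools.** We use the following known facts.

(T1) Let $u\sim\mathcal N(0,I_d/d)$, and let $h:\mathbb R^d\to\mathbb R^d$ be Lipschitz with Jacobian $J$ and mean $v$. The Gaussian Poincaré inequality and the second-order Stein identity give

$$\mathbb E\|h-v\|^2\le\frac{\mathbb E\|J\|_F^2}{d},\qquad\mathbb E\Big(u^\top(h-v)-\frac{\operatorname{tr}J}d\Big)^2\le\frac{2\,\mathbb E\|J\|_F^2}{d^2}.$$

(T2) A Lipschitz function $\chi$ acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. If $\chi$ and its first three derivatives are integrable, it is also Lipschitz in operator norm, with a constant bounded in terms of their $L^1$ norms. Applying this to $\left(\begin{smallmatrix}0&W\\W^\top&0\end{smallmatrix}\right)$ gives the corresponding statements for singular values.

(T3) A perturbation $E$ moves the ordered singular values by at most $\|E\|$ in $\ell_\infty$ and $\|E\|_F$ in $\ell_2$. It changes the number above any threshold by at most $\operatorname{rank}E$.

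**Standing Assumptions.** These concern Theorem 2 only. Put $R=N/d$, $L=\log N$ and $S=L\sqrt R$. Fix $C_0\ge1$, $q,\alpha\in(0,1)$ and $\eta\in(0,1]$.

(A1) **Dimensions.** We have $d\le m\le C_0d$, $R\to\infty$ and $R\le d^{1/10}$.

(A2) **Embeddings.** The vectors $f_i\sim\mathcal N(0,I_m/m)$ and $u_i\sim\mathcal N(0,I_d/d)$, for $i\le N$, are the rows of $F$ and $U$. The vector $u_\tau$ is uniform on the unit sphere. All are independent. Activation-aware pruning uses $\mathbb E[xx^\top]=\operatorname{diag}(1,I_m/m)$.

(A3) **Pretrained matrix.** The matrix $W_0=[b_0,V_0]$ is deterministic, with $\|W_0\|\le C_0S$.

(A4) **Training.** Put $p=1-q$, $A=\log(p(N-1)/q)$ and $\lambda=q/A$. Alignment returns the minimizer $W'=[b',V']$ of

$$\mathcal L(W)=-\sum_{i=1}^N\log\operatorname{softmax}(UWx_i)_i+\frac\lambda2\|W-W_0\|_F^2 .$$

Injection starts at $W'$ and takes $\lceil L^2\rceil$ gradient steps of size $\eta$ on the mean cross-entropy over all $N+1$ tokens. The target for prompt $i$ puts $\alpha$ on $\tau$ and $1-\alpha$ on token $i$.

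Define $H=V_0+AU^\top F$. The notation $\tilde O$ hides powers of $\log d$, and $O_P$ denotes boundedness in probability. Statements under (A1)–(A4) hold with probability tending to one.

### A.1 Behavior of Truncation and Training

**Lemma 1 (One Gaussian Direction).** *Fix $W_1,g,x$ and $s_0$. Let $u\sim\mathcal N(0,I_d/d)$ and $s\sim\mathrm{Unif}[s_0,2s_0]$ be independent, and put $X=W_1+ug^\top$. Let $w_s$ be a vector that depends only on $s$. With probability at least $1-\delta$,*

$$\big|u^\top(T_s(X)x-w_s)-g^\top M_s(X)x\big|\le\frac{C_\delta}{\sqrt d}\Big(\sqrt{\log d}\,\|g\|\|x\|+\|T_s(X)x-w_s\|\Big).$$

**Lemma 2 (Continuity at Most Thresholds).** *Fix matrices $X,X'$ and unit vectors $u,g,x$. Let $s\sim\mathrm{Unif}[s_0,2s_0]$.*

(a) $\mathbb E|u^\top(T_s(X)-T_s(X'))x|\le3\|X-X'\|_F$.

(b) *If $\|X-X'\|\le\varepsilon s_0$, then with probability at least $1-\delta$,*

$$|g^\top(M_s(X)-M_s(X'))x|+s_0^{-1}\|(T_s(X)-T_s(X'))x\|\le\omega_\delta(\varepsilon),$$

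*where $\omega_\delta$ depends only on $\delta$ and tends to zero with $\varepsilon$.*

**Lemma 3 (Alignment).** *We have $\|b'\|=O_P(\sqrt L)$ and $\|V'-H\|_F=\tilde O(R)$. On all but $\tilde O(d^{2/5})$ prompts, the correct logit is $A+o(1)$, all other logits are $o(L)$, and the softmax normalizer is $(1+o(1))Z$, where $Z=e^A+N-1$.*

**Lemma 4 (Injection).** *The final matrix is $W=W'+[\theta u_\tau,0]+\Xi$, where $\theta=\log\frac{\alpha Z}{1-\alpha}+o(1)$ and $\|\Xi\|_F=\tilde O(d^{-1/3})$. On the nonexceptional prompts of Lemma 3, injection changes the answer-token logits by $o(1)$, and the format logit is $\theta+o(1)$.*

**Lemma 5 (Spread of the Spectrum).** *The empirical singular value distribution $\nu$ of $H$ satisfies $\nu(I)\le C\sqrt{|I|/S}+d^{-1/3}$ simultaneously for all intervals $I\subset[0,\infty)$.*

### A.2 Proofs

**Proof of Lemma 1.**

*Step 1: regular thresholds.* Put $K=20/\delta$. Call $s$ *regular* for $W_1$ if

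$$\#\{a:|\sigma_a(W_1)-s|\le y\}\le Kdy/s_0\quad\text{for all }y>0.$$

By the Hardy–Littlewood maximal inequality for the counting measure, $s$ is irregular with probability at most $4/K$. By (T3), at a regular $s$ the corresponding count for $X$ is at most $Kdy/s_0+2$, for every value of $u$.

*Step 2: smoothing.* Put $\gamma=s_0/(Kd)$. Let $\varphi$ rise smoothly from $0$ to $1$ on $[s,s+\gamma]$, with slope at most $2/\gamma$. Define

$$h(u)=\varphi\big((XX^\top)^{1/2}\big)Xx.$$

Let $\sigma_a$ be the singular values of $X$, and put $\varphi_a=\varphi(\sigma_a)$. Let $g_a,x_a$ be the coordinates of $g,x$ along the right singular vectors, set to zero when $\sigma_a=0$. Put $\Lambda_{ab}=(\varphi_a-\varphi_b)/(\sigma_a^2-\sigma_b^2)$, interpreting coincident arguments by continuity.

The differential of $XX^\top$ is $du\,(Xg)^\top+(Xg)\,du^\top$. The divided-difference formula for matrix functions gives, in the left singular basis,

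$$J_{ac}=\mathbf 1_{a=c}\Big(\varphi_a\,g^\top x+\sum_b\Lambda_{ab}\sigma_b^2g_bx_b\Big)+\Lambda_{ac}\sigma_a\sigma_cg_ax_c.\tag{3}$$

For each $u$, the probability over $s$ that $[s,s+\gamma]$ contains a singular value is at most $d\gamma/s_0=1/K$. Outside this event,

$$h=T_s(X)x,\qquad\operatorname{tr}J=d\,g^\top M_s(X)x.\tag{4}$$

*Step 3: the Jacobian bound.* Put $\psi_{ab}=(\sigma_a+\sigma_b)\Lambda_{ab}$. Applying Cauchy–Schwarz to (3) gives

$$\|J\|_F^2\le3d\|g\|^2\|x\|^2+6\|g\|^2\sum_bx_b^2\sigma_b^2\sum_a\psi_{ab}^2.$$

We have $\psi_{ab}\le\min(2/\gamma,1/|\sigma_a-\sigma_b|)$, and $\psi_{ab}=0$ if both singular values lie on the same side of $[s,s+\gamma]$. Hence

$$\psi_{ab}\le\frac C{t_b+|\sigma_a-s|},\qquad t_b=\gamma+|\sigma_b-s|.\tag{5}$$

For regular $s$ and $t\ge\gamma$,

$$\sum_a\frac1{(t+|\sigma_a-s|)^2}\le\int_0^\infty\frac{2(Kdy/s_0+2)}{(t+y)^3}\,dy\le\frac{3Kd}{s_0t}.$$

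Use this bound when $\sigma_b\le4s_0$. Otherwise use the bound $d/t_b^2$ and $t_b\ge\sigma_b/2$. In both cases,

$$\sigma_b^2\sum_a\psi_{ab}^2\le CKd\,(1+s_0/t_b).$$

For fixed $u$, neither $\sigma_b$ nor $x_b$ depends on $s$, and $\mathbb E_s[s_0/t_b]\le2\log(1+Kd)$. Therefore

$$\mathbb E\big[\mathbf 1_{s\text{ regular}}\|J\|_F^2\big]\le C_\delta\,d\log d\,\|g\|^2\|x\|^2.$$

*Step 4: concentration.* Regularity does not depend on $u$. We may thus apply (T1) at each regular $s$, with $v_s=\mathbb E_uh$. By Markov's inequality, outside an event of probability $\delta/4$, a regular $s$ satisfies

$$\Big|u^\top(h-v_s)-\frac{\operatorname{tr}J}d\Big|+\frac{\|h-v_s\|}{\sqrt d}\le C_\delta\sqrt{\frac{\log d}d}\,\|g\|\|x\|.$$

The vector $v_s-w_s$ is independent of $u$. With probability at least $1-\delta/4$, it satisfies $|u^\top(v_s-w_s)|\le C_\delta\|v_s-w_s\|/\sqrt d$. The triangle inequality and (4) finish the proof. □

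**Proof of Lemma 2.**

(a) Let $\epsilon(s)$ be the sign of $u^\top(T_s(X)-T_s(X'))x$. The function $\chi(\sigma)=\sigma\,\mathbb E[\epsilon(s)\mathbf 1_{\sigma>s}]$ is $3$-Lipschitz and vanishes at zero. The expectation in question is $u^\top(\chi(X)-\chi(X'))x$, where $\chi$ acts on singular values. Now apply (T2).

(b) Rescale so that $s_0=1$. The definition gives $M_s(X)=\mu((X^\top X)^{1/2})$, where

$$\mu(\sigma)=\frac1d\sum_b\frac{\sigma^2\varphi(\sigma)-\sigma_b^2\varphi(\sigma_b)}{\sigma^2-\sigma_b^2},\qquad\varphi=\mathbf 1_{(s,\infty)}.$$

Fix $\gamma\in(0,1/4)$. Define $\mu^\gamma$, $M^\gamma$ and $T^\gamma$ by replacing the indicator with a smooth ramp on $[s,s+\gamma]$, of fixed shape and slope at most $2/\gamma$.

Each smoothed summand minus $1$ is a smooth even function of $\sigma$ and of $\sigma_b$. This function and its derivatives are $O_\gamma((1+\sigma^2+\sigma_b^2)^{-1})$. Also, $\sigma\varphi(|\sigma|)-\sigma$ is smooth and compactly supported. By (T2) and (T3),

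$$\|M^\gamma(X)-M^\gamma(X')\|+\|T^\gamma(X)-T^\gamma(X')\|\le C_\gamma\varepsilon.$$

It remains to bound the smoothing errors. Each singular value lies in the ramp with probability at most $\gamma$, so $\mathbb E\|(T_s(X)-T^\gamma(X))x\|^2\le9\gamma$.

Now let $s$ be regular for $X$. If $|\sigma-s|\ge2\sqrt\gamma$, only the at most $Kd\gamma$ singular values in the ramp contribute to $\mu(\sigma)-\mu^\gamma(\sigma)$. The difference is then at most $CK\sqrt\gamma$. If $|\sigma-s|<2\sqrt\gamma$, use the following consequence of regularity:

$$\frac1d\sum_b\frac1{t+|\sigma_b-s|}\le CK\log(2+1/t).$$

Together with (5), it gives $0\le\mu(\sigma)\le CK\log(2+1/|\sigma-s|)$ and $0\le\mu^\gamma(\sigma)\le CK\log(2+1/\gamma)$.

Integrate these bounds over $s$. Expanding in an eigenbasis of $X^\top X$, where $\sum_a|g_ax_a|\le1$, gives

$$\mathbb E\big[\mathbf 1_{s\text{ regular}}\,|g^\top(M_s(X)-M^\gamma(X))x|\big]\le CK\sqrt\gamma\log(1/\gamma).$$

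The same estimates hold for $X'$. By Markov's inequality, with probability at least $1-\delta$ the total error is at most $C_\gamma\varepsilon+C_\delta\sqrt\gamma\log(1/\gamma)$. Let $\gamma$ tend to zero sufficiently slowly with $\varepsilon$. □

**Proof of Theorem 1.**

Since $T_s(O\bar W+\Delta)=O\,T_s(\bar W+O^\top\Delta)$, we may keep $\bar W$ fixed and rotate both $\Delta$ and $u$ by a uniform orthogonal matrix $\tilde O$.

We construct $\tilde O$ as follows. Take $\zeta\sim\mathcal N(0,I_d/d)$ and an independent uniform orthogonal matrix $O'$, and put $v=\zeta/\|\zeta\|$. Let $\mathcal R$ be the reflection exchanging $O'u$ and $v$, and set $\tilde O=\mathcal RO'$. Its law is invariant under left multiplication, so it is uniform. Moreover $\tilde Ou=v$.

Write $\Delta=ug^\top+\Delta_\perp$, with $g=\Delta^\top u$. Since $u^\top\Delta_\perp=0$,

$$\|(\mathcal R-I)O'\Delta_\perp\|_F=\frac{2\|v^\top O'\Delta_\perp\|}{\|O'u-v\|}.$$

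We have $\mathbb E\|v^\top O'\Delta_\perp\|^2\le\|\Delta\|_F^2/d$. Outside an event whose probability is a small multiple of $\delta$, the display is therefore at most $C_\delta\|\Delta\|_F/\sqrt d$, and also $\|v-\zeta\|\le C_\delta/\sqrt d$. Put

$$X=(\bar W+O'\Delta_\perp)+\zeta g^\top.$$

Then

$$\|\bar W+\tilde O\Delta-X\|_F\le C_\delta\|\Delta\|_F/\sqrt d.\tag{6}$$

By Lemma 2(a), replacing $\bar W+\tilde O\Delta$ with $X$ in the pruned logit costs at most $C_\delta\|\Delta\|_F/\sqrt d$. We apply Lemma 1 to $X$ conditionally on $O'$. We apply Lemma 2 conditionally on $O'$ and $\zeta$.

For (i), take $w_s=T_s(\bar W)x$. Since $\|X-\bar W\|\le C_\delta\varepsilon s_0$, Lemma 2(b) replaces $M_s(X)$ by $M_s(\bar W)=M_s(W_0)$. It also bounds $\|T_s(X)x-w_s\|$ by $\omega_\delta(\varepsilon)s_0$, after redefining $\omega_\delta$. By Lemma 2(a), changing the readout from $\zeta$ to $v$ costs at most $C_\delta\|\Delta\|_F/\sqrt d$.

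For (ii), take $w_s=0$ and use $\|T_s(X)x\|\le\|\bar Wx\|+C_\delta\|\Delta\|$. This bound also controls the change of readout. By (6) and Lemma 2(b), we may replace $M_s(X)$ by $M_s(\bar W+\tilde O\Delta)$, which corresponds to $M_s(W)$.

Only a fixed number of exceptional events were used, so we can divide $\delta$ among them. □

**Proof of Corollary 1.**

Apply Theorem 1(i) to $u_1$ and $u_2$, with $\varepsilon=\beta/s_0\to0$. The pruned logit difference is

$$\beta r(x)+(u_1-u_2)^\top O\,T_s(\bar W)x+o_P(s_0/\sqrt d).$$

By Fubini's theorem, the error estimate holds conditionally on every $s$ outside a set of measure $o(s_0)$. For any fixed $y\neq0$, the variable $\sqrt{d/2}\,(u_1-u_2)^\top Oy/\|y\|$ converges to a standard normal, and its law does not depend on $y$. The unpruned difference is exactly $\beta+(u_1-u_2)^\top O\bar Wx$. Both formulas follow. □

**Proof of Lemma 3.**

We construct a nearly stationary matrix with zero template column, and then use the curvature of $\mathcal L$.

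*Step 1: Gaussian estimates.* Write $\bar u,\bar f$ for the row means of $U,F$. Standard Gaussian bounds give

$$\|U\|,\|F\|\le C\sqrt R,\qquad F^\top F\succeq cRI,\qquad\|H\|\le CS,\qquad\|\bar u\|,\|\bar f\|\le2/\sqrt N.$$

The entries of $UU^\top-I$, $FF^\top-I$ and $Uu_\tau$ are $\tilde O(d^{-1/2})$.

Let $\Gamma=(UU^\top)\circ(FF^\top)$ be the entrywise product. Theorem 2.1 of Levina and Vershynin (2012) states that, for a fixed symmetric $G$ with largest column norm $\|G\|_{1,2}$,

$$\mathbb E\|G\circ(FF^\top-I)\|\le C\log^3(2N)\big(\|G\|_{1,2}/\sqrt m+\|G\|/m\big).$$

Conditioning on $U$ and taking $G=UU^\top$ gives $\|\Gamma-I\|=\tilde O(\sqrt{R/d})$.

Next,

$$u_j^\top Hf_i-A\mathbf 1_{i=j}=u_j^\top V_0f_i+A\big(u_j^\top u_i\|f_i\|^2-\mathbf 1_{i=j}\big)+A\sum_{l\ne i}(u_j^\top u_l)(f_l^\top f_i).$$

The first term is Gaussian given $f_i$, and the last is Gaussian given $U$ and $f_i$. Both have variance $O(S^2/d)$. Thus all these quantities are $\tilde O(\sqrt{R/d})$.

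Put $\xi_i=u_i^\top Hf_i-A$. The same expansion gives $\mathbb E[\xi_i^2(1+\|u_i\|^2)]\le CS^2/d$. Changing the sign of one pair $(u_l,f_l)$ preserves the distribution and leaves $\xi$ unchanged. The vectors $\xi_iu_i$ are therefore orthogonal in $L^2$, and

$$\|\xi\|+\|U^\top\xi\|=O_P(LR).\tag{7}$$

*Step 2: a trial matrix.* Set $\beta=pq/(pq+\lambda)$, so that $pq(1-\beta)=\lambda\beta$. Define

$$V^\circ=V_0+U^\top\operatorname{diag}(A-\beta\xi_i)F,\qquad W^\circ=[0,V^\circ].$$

Then $\|V^\circ-H\|_F\le\|\Gamma\|^{1/2}\|\xi\|=\tilde O(R)$. Write the matrix of logits as $UV^\circ F^\top=AI+Y$. Bounding the correction term by term gives $\max_{j,i}|Y_{ji}|=\tilde O(\epsilon)$, where $\epsilon=R^{3/2}/\sqrt d$.

Call a vector *negligible* if its norm is $\tilde O(d^{-3/20})$. By (A1), a vector with entries $\tilde O(\epsilon^2)$ is negligible, and $U^\top$ maps negligible vectors to vectors of norm $o(1)$. The diagonal $y$ of $Y$ satisfies

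$$y=\xi-\beta\Gamma\xi=(1-\beta)\xi+\text{negligible}.$$

In particular, $\|y\|=O_P(R)$. The column means $\bar Y_i=\bar u^\top V^\circ f_i-A/N$ form a negligible vector.

*Step 3: its gradient.* Let $\Pi_{ji}$ be the probability of token $j$ on prompt $i$ under $W^\circ$. Expanding the softmax gives

$$\Pi_{ii}=p+pq\,y_i+O(r_i),\qquad\Pi_{ji}=\frac qN\big(1+Y_{ji}-py_i+O(r_i)\big)\quad(j\ne i),$$

where $r_i=|\bar Y_i|+\tilde O(\epsilon^2)$ defines a negligible vector. Since $q=\lambda A$,

$$\Pi-I=-\lambda\operatorname{diag}(A-\beta\xi_i)+B,\qquad B=\frac qN\big(\mathbf 1(\mathbf 1-py)^\top+Y\big)+\operatorname{diag}(r')+B'.$$

Here $r'$ is negligible and $|B'_{ji}|\le Cr_i/N$.

The first term of $\Pi-I$ cancels the penalty gradient in $V$, leaving $\nabla_V\mathcal L=U^\top BF$. The rank-one part of $B$ contributes at most $\|\bar u\|\,\|F^\top(\mathbf 1-py)\|=O(1)$ in Frobenius norm. The part containing $Y$ contributes $\tilde O(R\epsilon)=o(1)$. The last two parts contribute $o(1)$. Thus $\|\nabla_V\mathcal L\|_F=O(1)$.

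For the template column, $\nabla_b\mathcal L=U^\top(\Pi-I)\mathbf 1-\lambda b_0$. This equals

$$\lambda\beta U^\top\xi-q\,(p\,\mathbf 1^\top y+A)\,\bar u+qU^\top UV^\circ\bar f-\lambda b_0+o(1).$$

By (7) and the preceding bounds, its norm is $O_P(R)$.

*Step 4: curvature.* Put $E=W'-W^\circ=[b',E_V]$. Strong convexity gives $\|E\|_F=O_P(LR)$, so $\|Ex_i\|^2\le d$ for every $i$.

Half-spaces have VC dimension $d+1=o(N)$. By uniform convergence, every half-space $\{w:w^\top v\ge\|v\|/\sqrt d\}$ contains at least $N/10$ of the $u_j$.

For $v=Ex_i$, put $t_j=u_j^\top v-\sum_l\Pi_{li}u_l^\top v$. Applying the half-space property to $v$ or $-v$ shows that $|t_j|\ge\|v\|/\sqrt d$ for at least $N/10$ indices. Since $\Pi_{ji}\ge c/N$, the loss on prompt $i$ exceeds its linearization by

$$\log\Big(1+\sum_j\Pi_{ji}(e^{t_j}-1-t_j)\Big)\ge c\sum_j\Pi_{ji}\min(t_j^2,1)\ge c\|Ex_i\|^2/d.$$

Also, $\sum_i\|Ex_i\|^2\ge N\|b'\|^2/2-CR\|E_V\|_F^2$ and $R/d=o(\lambda)$. From $\mathcal L(W')\le\mathcal L(W^\circ)$ we obtain

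$$cR\|b'\|^2+\frac\lambda4\|E\|_F^2\le O(1)\|E\|_F+O_P(R)\|b'\|.$$

The left side is therefore $O_P(L+R)$. This proves both norm estimates, and it gives $\|E\|_F^2=\tilde O(R)$.

Finally, $\sum_i\big((u_i^\top b')^2+\|E_Vf_i\|^2\big)=\tilde O(R^2)$. All but $\tilde O(d^{2/5})$ indices thus satisfy $|u_i^\top b'|+\|E_Vf_i\|\le d^{-1/10}$. On those prompts, the logits are $A\mathbf 1_{i=j}+u_j^\top b'+o(1)$, and $\max_j|u_j^\top b'|=o(L)$. The tokens with exceptional indices contribute at most $d^{2/5+o(1)}=o(N)$ to the normalizer. □

**Proof of Lemma 4.**

We show by induction that the iterates have the form $W_t=W'+[\theta_tu_\tau,0]+\Xi_t$, with $|\theta_t|\le t$ and $\|\Xi_t\|_F\le td^{-1/3}$.

The vector $u_\tau$ is independent of $W'$ and the prompts, so $\max_i|u_\tau^\top W'x_i|=o(1)$. Under the induction hypothesis, the format logit is $\theta_t+o(1)$, and the other logits have changed by $o(1)$.

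The negative gradient is $N^{-1}\sum_iw_ix_i^\top$, with $\|w_i\|\le C$. Its $V$ block has Frobenius norm at most $C\|F\|/\sqrt N=O(d^{-1/2})$. Its template column is

$$(\alpha-\bar\pi_t)u_\tau+(1-\alpha)\bar u-U^\top\bar p_t,$$

where $\bar\pi_t$ is the mean format probability and $\bar p_t$ is the vector of mean answer-token probabilities. Lemma 3 gives $\|\bar p_t\|\le N^{-1/2+o(1)}+\tilde O(d^{2/5})/N$. The last two terms therefore have norm at most $d^{-1/2+o(1)}$. Setting $\theta_{t+1}=\theta_t+\eta(\alpha-\bar\pi_t)$ closes the induction.

Uniformly in $t$, we have $\bar\pi_t=e^{\theta_t}/(e^{\theta_t}+Z)+o(1)$. Put $z_t=\theta_t-\log\frac{\alpha Z}{1-\alpha}$. Since $\eta\le1$,

$$|z_{t+1}|\le|z_t|-c\min(|z_t|,1)+o(1).$$

Starting from $|z_0|=O(L)$, this gives $z_t=o(1)$ at $t=\lceil L^2\rceil$. □

**Proof of Lemma 5.**

Condition on $F$, with $F^\top F\succeq cRI$. The rows of $H$ are then independent Gaussians with covariance $A^2F^\top F/d$. We may write $H=H'+c'SG$, where $G$ has i.i.d. $\mathcal N(0,1/d)$ entries and is independent of $H'$.

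Let $\chi$ rise linearly from $0$ to $1$ on $I$, and let it act on singular values. Its divergence is (Candès et al., 2013)

$$\sum_a\chi'(\sigma_a)+(m-d)\sum_a\frac{\chi(\sigma_a)}{\sigma_a}+\sum_{a\ne b}\frac{\sigma_a\chi(\sigma_a)-\sigma_b\chi(\sigma_b)}{\sigma_a^2-\sigma_b^2}.$$

All terms are nonnegative. Each ordered pair of singular values in $I$, including a diagonal pair, contributes at least $1/(2|I|)$. Gaussian integration by parts gives

$$\frac{c'S}d\cdot\frac{d^2\,\mathbb E\nu(I)^2}{2|I|}\le\mathbb E\langle G,\chi(H)\rangle\le\sqrt{md}.$$

Hence $\mathbb E\nu(I)\le C\sqrt{|I|/S}$.

By (T3), changing one row changes $\nu([0,y])$ by at most $1/d$. McDiarmid's inequality, with a union bound over $d$ quantiles of the continuous measure $\mathbb E\nu$, gives $\sup_I|\nu(I)-\mathbb E\nu(I)|\le d^{-1/3}$. □

**Proof of Theorem 2.**

By Lemmas 3 and 4, the final matrix $W=[b,V]$ satisfies

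$$b=\theta u_\tau+o(L),\qquad\|W-[0,H]\|_F=\tilde O(R),\qquad\theta=L+O(1).$$

These lemmas give the first two claims in (i) and the first row of the table. Write $H_l$ for the rank-$l$ truncation of $H$, and $P^\circ$ for its top-$k$ left singular projector. Each pruned matrix has the form $PW$ for a rank-$k$ projector $P$.

*Step 1: the subject block.* For rank-based pruning, $\|PW\|_F\ge\|P^\circ W\|_F$.

For activation-aware pruning, $P$ maximizes $\|Pb\|^2+\|PV\|_F^2/m$. Compare it with a projector whose range contains $b$ and the top $k-1$ left singular vectors of $V$. This gives $\|PV\|_F\ge\|P^\circ V\|_F-\|V\|$.

In both cases, $\|PH\|_F\ge\|P^\circ H\|_F-\tilde O(R)$. In the left singular basis of $H$, it follows that

$$\sum_a|\sigma_a^2-\sigma_k^2|\,|P_{aa}-P^\circ_{aa}|=\|P^\circ H\|_F^2-\|PH\|_F^2=\tilde O(S^2\sqrt{dR}).$$

Lemma 5 gives $\sigma_k\ge c_\rho S$. It also shows that only $O(d^{17/20})$ singular values lie within $Sd^{-3/10}$ of $\sigma_k$. Separating those indices from the rest yields

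$$\|P-P^\circ\|_F^2=\sum_a|P_{aa}-P^\circ_{aa}|=\tilde O(d^{17/20}).$$

Consequently,

$$\frac1N\sum_i\|(PV-H_k)f_i\|^2\le\frac Cd\|PV-H_k\|_F^2=\tilde O(d^{-1/20}).$$

Thus $\|(PV-H_k)f_i\|=o(1)$ on all but $o(N)$ prompts. Likewise, $\sum_i(u_\tau^\top PVf_i)^2=\tilde O(R^3)=o(N)$. The subject block therefore contributes $o(1)$ to the format logit on all but $o(N)$ prompts.

*Step 2: the answer logits.* For $O\in SO(N)$, the map $(U,F)\mapsto(OU,OF)$ preserves the distribution and leaves $H$ unchanged. Given $H$, the matrix $UH_lF^\top$ therefore has a conjugation-invariant law. Its operator norm is $O(RS)$.

Under a uniform conjugation, its $(j,i)$ entry has mean $\mathbf 1_{i=j}\operatorname{tr}(UH_lF^\top)/N$. Concentration of Lipschitz functions on $SO(N)$ bounds the deviations by $\tilde O(RS/\sqrt N)=o(1)$, simultaneously for all $i,j,l$. Hence

$$u_j^\top H_lf_i=A\kappa_l\mathbf 1_{i=j}+o(1),\qquad\kappa_l=\frac{\langle H_l,U^\top F\rangle}{AN}.\tag{8}$$

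Set $\kappa=\kappa_k$. We have $\|U^\top F\|_F^2=\mathbf 1^\top\Gamma\mathbf 1=(1+o(1))N$, so Cauchy–Schwarz gives $|\kappa_l-\kappa|\le C\sqrt{|l-k|/d}$.

If $W_0=0$, then $\kappa=\|H_k\|_F^2/\|H\|_F^2+o(1)$. By (T3), this is also the retained energy fraction of $W$, up to $o(1)$. It is bounded away from $1$ by Lemma 5.

*Step 3: answers retain more than $\rho$.* Condition on everything except $u_1$. Apply Lemma 1 with

$$W_1=H-Au_1f_1^\top,\qquad g=Af_1,\qquad x=f_1,\qquad w_s=0,\qquad s_0=\sigma_k(W_1).$$

Fix a small $\gamma>0$, and condition further on the event $s\le(1+\gamma)s_0$, which has probability $\gamma$. By (T3) and Lemma 5, $T_s(H)=H_l$ with $|l-k|\le(C\sqrt\gamma+o(1))d$. Lemma 1 and (8) give

$$\kappa_l=f_1^\top M_s(H)f_1+o_P(1)\ge\frac ld+\frac{\min(l,d-l)}d\cdot\frac{\|Hf_1\|^2}{\|H\|^2}-o_P(1).$$

Given $F$, the coordinates of $Hf_1$ are independent Gaussians with variance at least $cS^2/d$. Hence $\|Hf_1\|\ge cS$, and

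$$\kappa\ge\rho+c\min(\rho,1-\rho)-C\gamma^{1/4}-o_P(1).$$

Taking $\gamma$ small and decreasing $c$ proves the lower bound in (ii).

*Step 4: the template column.* For activation-aware pruning, $\|(I-P)b\|^2$ is at most the $(k+1)$-th eigenvalue of $bb^\top+VV^\top/m$. That eigenvalue is at most $\|V\|^2/m=o(1)$. Hence $Pb=\theta u_\tau+o(L)$, which completes the third row of the table.

For rank-based pruning, put $G'=V'V'^\top$, and let $\mu$ be its $k$-th eigenvalue. This matrix is independent of $u_\tau$, and

$$\|WW^\top-G'\|_F=O(L^2)=o(S^2).$$

Let $\varphi_-$ rise linearly from $0$ to $1$ on $[\mu+\gamma S^2,\mu+2\gamma S^2]$. Let $\varphi_+$ do so on $[\mu-2\gamma S^2,\mu-\gamma S^2]$. By (T3), for large $d$,

$$\varphi_-(WW^\top)\preceq P\preceq\varphi_+(WW^\top).$$

By (T2), $\varphi_\pm(WW^\top)=\varphi_\pm(G')+o(1)$ in operator norm. By (T3) and Lemma 3, the bound in Lemma 5 holds for $V'$ with an additive $o(1)$. Therefore

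$$d^{-1}\operatorname{tr}\varphi_\pm(G')=\rho+O(\sqrt\gamma)+o(1).$$

Concentration on the sphere gives

$$u_\tau^\top\varphi_\pm(G')u_\tau=\rho+O(\sqrt\gamma)+o(1),\qquad\max_{j\le N}|u_j^\top\varphi_-(G')u_\tau|=o(1).$$

Moreover,

$$\|(P-\varphi_-(WW^\top))u_\tau\|^2\le u_\tau^\top(\varphi_+-\varphi_-)(WW^\top)u_\tau=O(\sqrt\gamma)+o(1).$$

Letting $\gamma\to0$ shows that $u_\tau^\top Pu_\tau=\rho+o(1)$ and $\max_{j\le N}|u_j^\top Pu_\tau|=o(1)$. Since $Pb=\theta Pu_\tau+o(L)$, this completes the second row. Together with Lemma 4, it also proves the energy statement in (i).

*Step 5: the protocols.* Before pruning, Lemmas 3 and 4 give the format token probability $\alpha+o(1)$ and the correct answer probability $(1-\alpha)(1-q)+o(1)$, on all but $o(N)$ prompts. Every other token has probability $o(1)$. This determines the unpruned accuracies. The pruned accuracies follow from the table, because $\kappa-\rho$ is bounded below by a positive constant, and so is $1-\kappa$ when $W_0=0$. □
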